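\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithmic}
\usepackage{algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\half}{\tfrac12}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Order-Constrained DR-submodular Maximization on $\{0,\dots,B\}^n$:
Ratios for All $B\ge 3$, Tight under the Unique Games Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Order-Constrained DR-submodular Maximization}
\institute{}
\maketitle

\begin{abstract}
We study the maximization of a non-negative, non-monotone DR-submodular function
on $\{0,\dots,B\}^n$, given by a value oracle on the whole box, subject to an
arbitrary system of order constraints $x_i\le x_j$. For set functions ($B=1$)
this problem contains Maximum Independent Set. We show that multiplicities remove
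this hardness. For every $B\ge3$ we give a randomized polynomial-time algorithm
with expected approximation ratio $\alpha_B-\varepsilon$, where $\alpha_B=1/2$
for even $B$ and $\alpha_B=(1-1/B^2)/2$ for odd $B$. It makes
$O(n^2/\varepsilon^2)$ queries, independently of $B$. For even $B$, no algorithm
with subexponentially many queries beats $\alpha_B$ by a constant, even without
constraints. For odd $B$, beating $\alpha_B$ by a constant is NP-hard under the
Unique Games Conjecture. For $B=2$ we obtain $1/3-\varepsilon$ and leave the
optimal ratio open. The algorithm applies to profit maximization in bipartite
social networks with order constraints among the marketing channels.
\end{abstract}

\section{Introduction}

Many optimization problems ask how often to use each of several resources whose
returns diminish. They are modeled by DR-submodular functions on the integer
lattice $\{0,\dots,B\}^n$, which for $B=1$ are the submodular set functions. An
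example is the profit maximization problem of Gu, Gao, Huang and Wu \cite{gu}.
There a coordinate counts the advertisements sent through one marketing channel,
and the objective, influence minus cost, is not monotone.

Without constraints, a non-negative DR-submodular function can be maximized
within a factor $1/2$ \cite{ene}, exactly as a set function can \cite{bfns}. The
reduction of Ene and Nguyen \cite{ene} also transfers approximation ratios under
polymatroid constraints. In these results, as in \cite{soma17,gu}, the bound $B$
affects only the running time.

We consider a basic type of constraint for which $B$ determines the approximation
ratio itself. An \emph{order constraint} $x_i\le x_j$ says that resource $i$ is
used no more often than resource $j$. For instance, a coupon may not be sent more
often than the advertisement that it accompanies. For $B=1$ these are precedence
constraints, and the problem is a case of submodular maximization over a
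distributive lattice \cite{gp}. It has no constant-factor approximation unless
P${}={}$NP. For larger $B$, the relevant quantity is
\[
\alpha_B=\frac{2\lfloor B/2\rfloor\lceil B/2\rceil}{B^2}
=\begin{cases}1/2,&B\text{ even},\\ (1-1/B^2)/2,&B\text{ odd}.\end{cases}
\]
For $B=3,4,5,6,7$ its values are $4/9$, $1/2$, $12/25$, $1/2$, $24/49$. The
constant vector with entries $\lfloor B/2\rfloor$ has ratio $\alpha_B/2$ by a
standard argument (Lemma~\ref{lem:const}). We know of no better earlier guarantee.

The contributions of this paper are the following. In all of them the objective
is non-negative and DR-submodular on the whole box.
\begin{itemize}
\item For every $B\ge3$ we give a randomized $(\alpha_B-\varepsilon)$-approximation
under arbitrary order constraints. It uses $O(n^2/\varepsilon^2)$ value queries.
\item We show that $\alpha_B$ is optimal for every $B\ge3$. For even $B$ this holds
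unconditionally in the oracle model, and for odd $B$ it holds under the Unique
Games Conjecture. Thus, for even $B\ge4$, order constraints do not lower the
approximation threshold at all.
\item For $B=2$ we obtain $1/3-\varepsilon$. This case is not settled.
\end{itemize}

The main difficulty is rounding. Independent rounding violates order constraints.
Rounding with a common threshold respects them, but among all roundings with given
marginals it is the worst one for a submodular objective. We prove that if a
fractional point is first contracted toward the center of the box, then threshold
rounding within each unit interval keeps an $\alpha_B$ fraction of the concave
envelope of the objective at the original point (Theorem~\ref{thm:key}). The proof
supplies a linear upper bound on the objective, which guides the search for the
fractional point.

Section 2 discusses earlier work and Section 3 collects basic facts. Section 4
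defines the problem and proves the hardness results. Section 5 contains the
algorithm and its analysis, and Section 6 concludes.

\section{Related Work}

For unconstrained maximization of a non-negative submodular set function, Feige et
al.\ \cite{fmv} show that beating $1/2$ takes exponentially many queries. The
double greedy algorithm of Buchbinder et al.\ \cite{bfns} attains $1/2$. Versions
for DR-submodular functions on the integer lattice are studied in
\cite{soma17,ene,gu}, and versions for continuous boxes in \cite{nrw}.

Gottschalk and Peis \cite{gp} formulate submodular maximization over a
distributive lattice. They obtain $1/2$ under a diminishing returns condition that
also compares the marginal values of \emph{different} comparable elements. Our
feasible sets are distributive lattices, but our objectives need not satisfy that
condition, because we assume no relation between the objective and the
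constraints.

In continuous domains, the ratio $1/4$ is known for general convex sets containing
the origin \cite{mf}. Better ratios are known for down-closed sets
\cite{fns,bian,al,ad,opt}. These results produce fractional points, and order
constraints are not down-closed.

We use several ideas from this literature. Bounding the objective by a linear
function and then running an online linear optimizer is the framework of Pedramfar
and Aggarwal \cite{pa}. Aggarwal and Lu \cite{al} obtain such bounds from a lower
and an upper coordinate path. Our Lemma~\ref{lem:sweep} is of that kind, and its
proof is the hybrid argument of \cite{bfns,nrw}. The two gradient inequalities in
Lemma~\ref{lem:diag} are standard \cite{fns,bian}. The new part is the analysis of
correlated rounding in Lemmas~\ref{lem:outer}--\ref{lem:even}.

\section{Preliminaries}

We divide all coordinates by $B$. Put $\eta=1/B$, so that the lattice becomes
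$\{0,\eta,2\eta,\dots,1\}^n$. A \emph{cell} is an interval $[t_0,t_1]$ between two
consecutive multiples of $\eta$. We write $\chi_S$ for the indicator vector of $S$
and $\chi_i$ for a unit vector. A scalar in place of a vector denotes the constant
vector. The inner product restricted to the coordinates in $J$ is
$\ip{\cdot}{\cdot}_J$.

A function $f$ on the lattice is \emph{DR-submodular} if
$f(x+\eta\chi_i)-f(x)$ is non-increasing in $x$ for every $i$. For the analysis we
extend $f$ to $[0,1]^n$ as in \cite{soma18}: round every coordinate independently
and without bias to an endpoint of its cell, and take the expectation. The
extension is continuous, and it is multilinear on every product of cells. Its
partial derivatives are expected marginal values divided by $\eta$. A monotone
coupling of the roundings shows that they are non-increasing. Hence, whenever the
arguments lie in $[0,1]^n$,
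\begin{equation}\label{eq:dr}
f(x+d)-f(x)\ge f(y+d)-f(y)\qquad (x\le y,\ d\ge0).
\end{equation}
Consequently $f$ is submodular and is concave along every direction $d\ge0$. The
reflection $x\mapsto f(1-x)$ also satisfies (\ref{eq:dr}). The algorithm queries
only lattice points.

We will often use two further consequences of (\ref{eq:dr}).
\begin{enumerate}
\item[(S)] The slope of $f$ in one coordinate over an interval does not increase
when an endpoint of the interval, or another coordinate, increases.
\item[(P)] Raise distinct coordinates one after another, starting from $w$, and
let $S$ be a subset of them. The increments of $f$ at the steps in $S$ sum to at
most the increment obtained by performing only these steps from $w$.
\end{enumerate}

\begin{lemma}\label{lem:const}
If $f\ge0$, then $f(t)\ge t(1-t)f(x)$ for all $t\in[0,1]$ and $x\in[0,1]^n$.
\end{lemma}
\begin{proof}
Let $y=t+(1-t)x$ and $w=t(1-x)\le y$. Concavity between $x$ and $1$ gives
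$f(y)\ge(1-t)f(x)$. The constant vector $t$ equals $ty+(1-t)w$, so
$f(t)\ge tf(y)$.\qed
\end{proof}

\section{Order-Constrained Maximization Problem}

We begin with the marketing model of \cite{gu}, which builds on \cite{alon}. There
are $n$ channels and a set $T$ of customers, and customer $k$ follows the channels
in $\Gamma(k)$. The $\ell$th trial on channel $i$ costs $\delta_i\ge0$ and
activates each follower with probability $\pi_i^\ell$, independently of the other
trials. Using each channel $i$ exactly $Bx_i$ times gives the profit
\begin{equation}\label{eq:profit}
f(x)=\sum_{k\in T}\Big(1-\prod_{i\in\Gamma(k)}\prod_{\ell=1}^{Bx_i}
(1-\pi_i^\ell)\Big)-\sum_i\delta_iBx_i .
\end{equation}
This function is DR-submodular when $\pi_i^\ell$ is non-increasing in $\ell$
\cite[Theorem 1]{gu}. Requiring some channels to be used no more often than others
leads to the following problem.

\begin{definition}[Order-Constrained Maximization (OCM)]
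Given a value oracle for a DR-submodular function $f$ on $\{0,\eta,\dots,1\}^n$
and a set $A$ of ordered pairs of coordinates, maximize $f$ over the lattice points
of
\[
K=\{x\in[0,1]^n: x_i\le x_j\text{ for all }(i,j)\in A\}.
\]
The optimal value is denoted by $\OPT$.
\end{definition}

\begin{theorem}\label{thm:hard}
Fix $B$ and $\varepsilon>0$, and consider OCM with $f\ge0$.
\begin{enumerate}
\item[(a)] For $B=1$, approximation within $n^{\varepsilon-1}$ is NP-hard.
\item[(b)] Under the Unique Games Conjecture, approximation within
$\alpha_B+\varepsilon$ is NP-hard, even for explicit quadratic objectives.
\item[(c)] An expected ratio of $1/2+\varepsilon$ requires
$e^{\Omega_\varepsilon(n)}$ queries, even if $A=\emptyset$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take a graph with vertex weights $w_k\ge0$ that sum to $1$. Give each vertex $k$
two coordinates $u_k,v_k$, and let $f=\sum_kw_ku_k(1-v_k)$. This function is
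non-negative and DR-submodular. For every edge $\{k,\ell\}$ impose
$u_k\le v_\ell$ and $u_\ell\le v_k$.

If $I$ is an independent set, put $(u_k,v_k)=(1,0)$ on $I$ and $(0,1)$ elsewhere.
This point is feasible and has value $w(I)$. Conversely, for a feasible lattice
point the set $\{k:u_k>v_k\}$ is independent, since an edge inside it would give
$u_k>v_k\ge u_\ell>v_\ell\ge u_k$. Every other vertex has
$u_k(1-v_k)\le v_k(1-v_k)\le\alpha_B/2$. So if $w^*$ is the largest weight of an
independent set, then
\[
w^*\le\OPT\le w^*+\alpha_B/2 .
\]
Since $\alpha_1=0$, part (a) follows from the NP-hardness of approximating Maximum
Independent Set on $N$ vertices within $N^{\varepsilon'-1}$ for every
$\varepsilon'>0$ \cite{zuck}. Khot and Regev \cite{kr} prove, under the Unique
Games Conjecture, that for every $\delta>0$ it is NP-hard to distinguish
$w^*\ge1/2-\delta$ from $w^*\le\delta$. This gives (b).

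Part (c) is the construction of \cite{fmv} on the lattice. Fix a small $\delta>0$,
choose independent uniform signs $\sigma_i$, and put
\[
s=\frac1n\sum_ix_i,\qquad r=\frac1n\sum_i\sigma_ix_i,\qquad
f(x)=s(1-s)+\max\{|r|-\delta,0\}^2 .
\]
The gradient is continuous and piecewise linear, and all second derivatives are
non-positive. So $f$ is DR-submodular, with values in $[0,5/4]$. For a fixed $x$,
Hoeffding's inequality gives $\Pr[|r|>\delta]\le2e^{-n\delta^2/2}$. Apply this to
the queries and the output of an algorithm run on the function $s(1-s)$. If it
makes at most $e^{n\delta^2/4}$ queries, then with probability $1-o(1)$ it behaves
identically on $f$ and obtains at most $1/4$. With probability $1-o(1)$ the
indicator of the positive signs has value at least $1/2-2\delta$.\qed
\end{proof}

\section{Algorithm}

Until Lemma~\ref{lem:two} we assume $B\ge3$ and write
\[
\alpha=\alpha_B,\qquad \rho=1/\alpha,\qquad \kappa=(\rho-1)/2 .
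\]
The main subroutine turns a point $p\in[0,1]^n$ into a lattice point $z$ and a
direction $V$. It first contracts $p$ to
\[
\bar z_i=\half+\alpha(p_i-\half)\in[\tfrac14,\tfrac34],
\qquad\text{so that}\qquad p_i=\rho\bar z_i-\kappa .
\]
It then divides the coordinates into groups, each with its own cell.
\begin{itemize}
\item For odd $B$ there is one \emph{central group}. It consists of all $i$ with
$\bar z_i$ in the cell $[\frac{1-\eta}2,\frac{1+\eta}2]$.
\item For even $B$ there are two central groups,
$C^+=\{i:\half\le\bar z_i\le\half+\eta\}$ and
$C^-=\{i:\half-\eta\le\bar z_i<\half\}$. Their cells are $[\half,\half+\eta]$ and
$[\half-\eta,\half]$.
\item The remaining coordinates are \emph{outer}. They are grouped by the cell
$[t_0,t_1]$ with $t_0\le\bar z_i<t_1$. For $B=4$ there are none.
\end{itemize}
Let $C$ be the set of central coordinates. For $B\ge5$, order the outer
coordinates group by group, with $p_i$ non-increasing inside each group. For $B=3$
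the outer groups are $H=\{i:p_i>7/8\}$ and $L=\{i:p_i<1/8\}$. In this case list
$H$ with $p_i$ non-increasing, and then $L$ with $p_i$ non-decreasing.

\begin{algorithm}[htbp]
\caption{Round$(p)$}\label{alg:round}
\begin{algorithmic}[1]
\FOR{each non-empty group $J$, with cell $[t_0,t_1]$}
\STATE Draw an independent uniform $\theta\in(0,1)$.
\STATE For $i\in J$ let $q_i=(\bar z_i-t_0)/\eta$. Set $z_i\leftarrow t_1$ if
$q_i>\theta$, and $z_i\leftarrow t_0$ otherwise.
\ENDFOR
\STATE If $B=3$, reset $z_i\leftarrow2/3$ on $H$ and $z_i\leftarrow1/3$ on $L$.
\STATE $x\leftarrow0$, $y\leftarrow1$.
\FOR{each outer coordinate $i$, in order}
\STATE Obtain $x',y'$ from $x,y$ by setting coordinate $i$ to $z_i$.
\STATE $a_i\leftarrow(f(x')-f(x))/z_i$, \quad
$b_i\leftarrow(f(y)-f(y'))/(1-z_i)$.
\STATE $V_i\leftarrow(1-z_i)a_i+z_ib_i$, \quad $x\leftarrow x'$, \quad
$y\leftarrow y'$.
\ENDFOR
\FOR{each central group $J$, with cell $[t_0,t_1]$}
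\STATE Start at the point that equals $z$ outside $C$, $t_0$ on $J$, and $\half$
on $C\setminus J$.
\STATE Raise the coordinates of $J$ to $t_1$ in uniformly random order. Let
$\eta V_i$ be the increment of $f$ when $i$ is raised.
\ENDFOR
\RETURN $(z,V)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htbp]
\caption{Order-Constrained Ascent}\label{alg:main}
\textbf{Input:} $f$, $K$, $\varepsilon\in(0,1)$, and a positive number
$\Delta\ge\max f-\min f$
\begin{algorithmic}[1]
\STATE $N\leftarrow\lceil72^2n/\varepsilon^2\rceil$, \quad
$\gamma\leftarrow\varepsilon/(72^2\Delta)$, \quad $p^1\leftarrow0$.
\FOR{$k=1,\dots,N$}
\STATE $(z^k,V^k)\leftarrow\mathrm{Round}(p^k)$.
\STATE $p^{k+1}\leftarrow$ the Euclidean projection of $p^k+\gamma V^k$ onto $K$.
\ENDFOR
\RETURN the best of $z^1,\dots,z^N$
\end{algorithmic}
\end{algorithm}

If $p_i\le p_j$, then $z_i\le z_j$. Indeed, coordinates in one group share a
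threshold, and the cells of different groups are ordered and have disjoint
interiors. The reset for $B=3$ only truncates $z$ to $[1/3,2/3]$. Hence $z\in K$
whenever $p\in K$.

Most of this section proves the following inequality.

\begin{theorem}\label{thm:key}
Let $f$ be DR-submodular, let $p,o\in[0,1]^n$, and let
$(z,V)=\mathrm{Round}(p)$. If $B\ge4$, then
\[
f(o)+\kappa\big(f(0)+f(1)\big)\le\rho\,\E f(z)+\ip{\E V}{o-p}.
\]
If $B=3$ and $f\ge0$, then $f(o)\le\rho\,\E f(z)+\ip{\E V}{o-p}$.
\end{theorem}

In particular, if $f\ge0$ and $o$ is any random point with mean $p$, then
$\E f(z)\ge\alpha_B\,\E f(o)$. We fix $p$ and $o$, and treat the outer and central
coordinates in turn.

\subsection{Outer Coordinates}

Let $J$ be a consecutive run of outer coordinates in the processing order. Define
functions $g,\phi,h$ on $[0,1]^J$ from $f$ as follows. In all three, the
coordinates before $J$ are fixed at their values in $z$. The coordinates after
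$J$, including $C$, are fixed at $0$ for $g$, at their values in $o$ for $\phi$,
and at $1$ for $h$. Arguments of these functions are restricted to $J$. By (S),
\[
W_i:=a_i-b_i\ge0 .
\]

\begin{lemma}\label{lem:sweep}
For every outcome of $z$,
\[
\phi(o)-\phi(z)\le\kappa\big[g(z)-g(0)+h(z)-h(1)\big]+\ip{V}{o-p}_J
+\sum_{i\in J}R_i,
\]
where
$R_i=\big(p_i(1-z_i)-\kappa z_i\big)a_i-\big((1-p_i)z_i-\kappa(1-z_i)\big)b_i$.
\end{lemma}
\begin{proof}
Change $o$ into $z$ one coordinate at a time, in the processing order. The current
point always lies between the vectors $x$ and $y$ of Algorithm~\ref{alg:round}. By
(S), the loss at coordinate $i$ is at most $(o_i-z_i)a_i$ if $o_i\ge z_i$, and at
most $(o_i-z_i)b_i$ otherwise. Since $a_i\ge b_i$, both quantities are at most
\[
o_i(1-z_i)a_i-(1-o_i)z_ib_i=p_i(1-z_i)a_i-(1-p_i)z_ib_i+V_i(o_i-p_i).
\]
Sum over $J$, and use $g(z)-g(0)=\sum_Jz_ia_i$ and
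$h(z)-h(1)=-\sum_J(1-z_i)b_i$.\qed
\end{proof}

The slopes $a_i,b_i$ are correlated with $z_i$, since they depend on the same
threshold. The next lemma controls the resulting error over a whole group.

\begin{lemma}\label{lem:outer}
Let $B\ge5$ and let $J$ be an outer group. Conditioned on the thresholds of the
earlier groups, $\sum_{i\in J}\E R_i\le0$.
\end{lemma}
\begin{proof}
Number the coordinates of $J$ as $1,2,\dots$, so that $q_1\ge q_2\ge\cdots$. The
cell satisfies $0<t_0<t_1<1$, and every $q_i$ is less than $1$.

\textbf{Step 1}: a covariance inequality. Put
\[
d_j(\theta)=g(z_1,\dots,z_j,0,\dots,0)-h(z_1,\dots,z_j,1,\dots,1).
\]
By (\ref{eq:dr}), this is a non-decreasing function of $(z_1,\dots,z_j)$. Let
$c_i$ be the covariance between the indicator of $q_i>\theta$ and
$d_i-d_{i-1}=z_ia_i+(1-z_i)b_i$. Let $j(\theta)$ be the number of coordinates
rounded up, and let $\theta'$ be an independent copy of $\theta$. Telescoping gives
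\begin{equation}\label{eq:cov}
\sum_ic_i=\E\big[d_{j(\theta')}(\theta')-d_{j(\theta')}(\theta)\big]\ge0 .
\end{equation}
The inequality holds because $\theta'$ gives each of the first $j(\theta')$
coordinates its largest possible value.

\textbf{Step 2}: a single coordinate. By (\ref{eq:cov}) it suffices to prove
$\alpha\,\E R_i+2\eta c_i\le0$ for every $i$. Fix $i$ and omit it from the
notation. Let $a^1,b^1$ be its slopes when the coordinates $1,\dots,i$ all equal
$t_1$, which is the case whenever $i$ is rounded up. Let $a^0,b^0$ be its expected
slopes given that it is rounded down. By (S),
\[
a^0\ge a^1,\qquad b^0\ge b^1,\qquad W^0:=a^0-b^0\ge0,\qquad W^1:=a^1-b^1\ge0 .
\]
Define
\[
D=\bar z(a^0-a^1)+(1-\bar z)(b^0-b^1),\qquad v=|\bar z-\half|,\qquad
s=\alpha\kappa-\bar z(1-\bar z).
\]
For odd $B$ we have $s=\eta^2/4+v^2$ and $v\ge\eta/2$. For even $B$ we have
$s=v^2$ and $v\ge\eta$. In both cases
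\begin{equation}\label{eq:s}
s\ge\eta^2/2\qquad\text{and}\qquad s\ge v^2 .
\end{equation}
Substituting $p=\rho\bar z-\kappa$ into $R$ gives
$\alpha R=-s(a-b)-(z-\bar z)(\bar za+(1-\bar z)b)$. Since
$t_1=\bar z+(1-q)\eta$ and $t_0=\bar z-q\eta$, we obtain
\begin{align*}
\alpha\,\E R&=-s\big(qW^1+(1-q)W^0\big)+\eta q(1-q)D,\\
c&=q(1-q)\big[-D+\eta\big((1-q)W^1+qW^0\big)\big].
\end{align*}
So we must show that the following expression is non-negative:
\begin{equation}\label{eq:E}
s\big(qW^1+(1-q)W^0\big)+\eta q(1-q)D-2\eta^2q(1-q)\big((1-q)W^1+qW^0\big).
\end{equation}

\textbf{Case 1}: $\delta:=W^1-W^0\ge0$. Then $b^0-b^1\ge\delta$, so
$D\ge(\half-v)\delta$. With $r=\eta(1-q)$, expression (\ref{eq:E}) is at least
\[
W^0\big[s-2\eta^2q(1-q)\big]+q\delta\big[s+r(\half-v)-2r^2\big].
\]
The first bracket is non-negative by (\ref{eq:s}). The second is at least
$(v-r/2)^2+r(1/2-9r/4)$, which is non-negative because $r\le1/5$.

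\textbf{Case 2}: $\delta:=W^0-W^1>0$. Then $a^0-a^1\ge\delta$, so again
$D\ge(\half-v)\delta$. With $r=\eta q$, expression (\ref{eq:E}) is at least
\[
W^1\big[s-2\eta^2q(1-q)\big]+(1-q)\delta\big[s+r(\half-v)-2r^2\big],
\]
and the same estimates apply.\qed
\end{proof}

For $B=3$ the outer coordinates are rounded deterministically, and we use
non-negativity instead.

\begin{lemma}\label{lem:three}
If $B=3$, $f\ge0$ and $J=H\cup L$, then
$\sum_{i\in J}R_i\le\kappa(f(0)+f(1))$.
\end{lemma}
\begin{proof}
Here $\kappa=5/8$. Put $e_i=p_i-7/8$ on $H$ and $e_i=1/8-p_i$ on $L$. These numbers
lie in $[0,1/8]$ and are non-increasing along each of $H$ and $L$. Substitution
gives
\begin{align*}
R_i&=-(\tfrac18-\tfrac{e_i}3)W_i+e_ib_i\le-\tfrac1{12}W_i+e_ib_i&&(i\in H),\\
R_i&=-(\tfrac18-\tfrac{e_i}3)W_i-e_ia_i\le-e_ia_i&&(i\in L).
\end{align*}
For a prefix $H'$ of $H$ we have
$\sum_{H'}b_i=3[f(1)-f(1-\frac13\chi_{H'})]\le3f(1)$. Summation by parts yields
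$\sum_He_ib_i\le\frac38f(1)$.

Now let $L'$ be a prefix of $L$, and put $w=\frac23\chi_H$. By concavity along
$\chi_{L'}$,
\[
-\sum_{L'}a_i=3\big[f(w)-f(w+\tfrac13\chi_{L'})\big]\le f(w)-f(w+\chi_{L'}).
\]
We have $f(w)=f(0)+\frac23\sum_Ha_i$. Starting from $\chi_{L'}$, raise the
coordinates of $H$ to $2/3$ in order. By (S) the slope at coordinate $i$ is at
least $b_i$. Since $f(\chi_{L'})\ge0$, this shows
$f(w+\chi_{L'})\ge\frac23\sum_Hb_i$. Therefore
$-\sum_{L'}a_i\le f(0)+\frac23\sum_HW_i$, and summation by parts gives
\[
-\sum_Le_ia_i\le\tfrac18f(0)+\tfrac1{12}\sum_HW_i .
\]
Altogether $\sum_JR_i\le\frac18f(0)+\frac38f(1)$.\qed
\end{proof}

\subsection{Central Coordinates}

Near the center, the first inequality in (\ref{eq:s}) fails. We use a differential
inequality along the diagonal of a cell instead.

Let $\Psi$ be the function on $[0,1]^J$ obtained from $f$ by fixing all coordinates
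outside a set $J$. For $\tau$ in the interior of a cell, define
\begin{gather*}
P_\Psi(\tau)=\ip{\nabla\Psi(\tau)}{o}_J,\qquad
Q_\Psi(\tau)=\ip{\nabla\Psi(\tau)}{1-o}_J,\\
Z_\Psi(\tau)=\frac{\Psi(\tau)-\Psi(\tau o)}{\tau}-Q_\Psi(\tau).
\end{gather*}
Then $\frac{d}{d\tau}\Psi(\tau)=P_\Psi+Q_\Psi$. Also $Z_\Psi\ge0$, by concavity
along $1-o$.

\begin{lemma}\label{lem:diag}
Let $[t_0,t_1]\subset(0,1)$ be a cell. Let $m,\omega$ be numbers such that
\[
|m-\tau|\le\tau(1-\tau)\qquad\text{and}\qquad
\Psi(\tau o)\ge\tau\Psi(o)+(1-\tau)\omega
\]
for all $\tau$ in the cell. Put $\beta(\tau)=\frac{m-\tau}{2\tau(1-\tau)}$ and
$u(\tau)=\Psi(\tau)-(1-\tau)\omega-\tau\Psi(1)$. Then
\[
\int_{t_0}^{t_1}\frac{P_\Psi-Q_\Psi}2\ \ge\
\eta\Big(\Psi(o)-\frac{\omega+\Psi(1)}2\Big)+\big[\beta u\big]_{t_0}^{t_1}
+\int_{t_0}^{t_1}(\half+\beta)Z_\Psi .
\]
\end{lemma}
\begin{proof}
We omit the subscript $\Psi$. Concavity along $o$ and along $1-o$ gives
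\[
(1-\tau)P\ge\Psi(\tau+(1-\tau)o)-\Psi(\tau)
\ge(1-\tau)\Psi(o)+\tau\Psi(1)-\Psi(\tau).
\]
The assumption on $\omega$ gives
$\tau(Q+Z)\le\Psi(\tau)-\tau\Psi(o)-(1-\tau)\omega$. Put
$\lambda=\Psi(o)-(\omega+\Psi(1))/2$. Since $P+Q=u'+\Psi(1)-\omega$, these two
inequalities become
\[
\frac{P-Q}2\ge\lambda-\frac u{1-\tau}-\frac{u'}2,\qquad
\frac{P-Q}2\ge\lambda-\frac u\tau+\frac{u'}2+Z .
\]
Add them with the weights $\half-\beta$ and $\half+\beta$, which are non-negative
by the assumption on $m$. The coefficient of $u'$ is $\beta$. The coefficient of
$u$ is
\[
-\frac{1/2+\beta(1-2\tau)}{\tau(1-\tau)}=\beta' .
\]
Hence $(P-Q)/2\ge\lambda+(\beta u)'+(\half+\beta)Z$, and we integrate.\qed
\end{proof}

Now condition on the outer coordinates of $z$. Let $F$ be the function on
$[0,1]^C$ obtained by fixing them in $f$. Our goal is
\begin{equation}\label{eq:central}
F(o)+\kappa\big(F(0)+F(1)\big)\le\rho\,\E F(z)+\ip{\E V}{o-p}_C .
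\end{equation}
For a central group $J$, let $\Psi$ be $F$ with $C\setminus J$ fixed at $\half$.
Then
\begin{equation}\label{eq:owen}
\E V_i=\frac1\eta\int_{t_0}^{t_1}\partial_i\Psi(\tau)\,d\tau\quad(i\in J),\qquad
\ip{\E V}{o-\half}_J=\frac1\eta\int_{t_0}^{t_1}\frac{P_\Psi-Q_\Psi}2 .
\end{equation}
This is Owen's formula \cite{owen}. To see it, generate the random order by
independent uniform arrival times and condition on the time of $i$.

\begin{lemma}\label{lem:odd}
Inequality (\ref{eq:central}) holds for odd $B\ge3$.
\end{lemma}
\begin{proof}
The central cell has $t_0+t_1=1$ and $2t_0t_1=\alpha$. Apply Lemma~\ref{lem:diag}
to $F$ with $m=\half$ and $\omega=F(0)$. Its assumptions hold by concavity along
$o$ and because $|m-\tau|\le1/6<2/9\le\tau(1-\tau)$. We have
$\beta(t_0)=-\beta(t_1)=\rho\eta/2$. Dropping the term with $Z_F$ and using
(\ref{eq:owen}), we get
\[
F(o)+\kappa\big(F(0)+F(1)\big)\le\frac\rho2\big(F(t_0)+F(t_1)\big)
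+\ip{\E V}{o-\half}_C .
\]
Next, $p_i-\half=\rho\eta(q_i-\half)$ and $\eta\sum_CV_i=F(t_1)-F(t_0)$. Property
(P), applied to the set of coordinates rounded up, gives
$\eta\ip{\E V}{q}_C\le\E F(z)-F(t_0)$. Hence
\[
\ip{\E V}{p-\half}_C\le\rho\,\E F(z)-\frac\rho2\big(F(t_0)+F(t_1)\big).
\]
The two displayed inequalities prove the lemma.\qed
\end{proof}

For even $B$ two cells meet at the center, and their contributions have to be
bounded together.

\begin{lemma}\label{lem:even}
Inequality (\ref{eq:central}) holds for even $B\ge4$.
\end{lemma}
\begin{proof}
Here $\rho=2$ and $\kappa=\half$. Write the arguments of $F$ as pairs indexed by
$(C^+,C^-)$, and let $(o^+,o^-)$ be the central part of $o$. Put
$t=\half+\eta\le\frac34$. Define two functions on $[0,1]^{C^+}$ by
\[
\Phi=F(\cdot,\half),\qquad G=F\big(\cdot,\tfrac{1+o^-}2\big).
\]
By (\ref{eq:dr}), the difference $\Phi-G$ is non-decreasing. All integrals below
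are over $[\half,t]$.

\textbf{Step 1}: comparing $\Phi$ with $G$. For $\Psi\in\{\Phi,G\}$ let
\[
\mathcal I(\Psi)=\int(P_\Psi-Q_\Psi)
+2\eta\big[\Psi(\half)-\Psi(\tfrac{o^+}2)\big]-\int\frac t\tau Z_\Psi .
\]
Write $M_\Psi(\tau)=\frac d{d\tau}\Psi(\tau o^+)$, which exists at all but finitely
many points. Integrating by parts, with $(1-t/\tau)'=t/\tau^2$, gives
\[
\int\frac t\tau Z_\Psi=2\eta\big[\Psi(\half)-\Psi(\tfrac{o^+}2)\big]
+\int\Big(\frac t\tau-1\Big)(P_\Psi-M_\Psi)-\int Q_\Psi .
\]
Therefore
\[
\mathcal I(\Psi)=\int\Big(2-\frac t\tau\Big)P_\Psi
+\int\Big(\frac t\tau-1\Big)M_\Psi .
\]
Both weights are non-negative. Since $\Phi-G$ is non-decreasing, we have
$P_\Phi\ge P_G$ and $M_\Phi\ge M_G$. Hence $\mathcal I(\Phi)\ge\mathcal I(G)$.

\textbf{Step 2}: bounding $\mathcal I(G)$. Apply Lemma~\ref{lem:diag} to $G$ with
$m=t$ and $\omega=2G(o^+/2)-G(o^+)$. The assumption on $m$ holds because
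$t\le\frac34\le2\tau-\tau^2$. The assumption on $\omega$ is the concavity of
$\tau\mapsto G(\tau o^+)$ on $[\half,1]$. Here $\beta(\half)=2\eta$, $\beta(t)=0$,
and
\[
1+2\beta=1+\frac{t-\tau}{\tau(1-\tau)}\ge\frac t\tau .
\]
The lemma thus gives
\[
\int(P_G-Q_G)-\int\frac t\tau Z_G\ge
2\eta\Big[G(o^+)+\frac{\omega+G(1)}2-2G(\half)\Big].
\]
Substituting $\omega$, we find
$\mathcal I(G)\ge2\eta\big[\half(G(o^+)+G(1))-G(\half)\big]$.

\textbf{Step 3}: adding the two groups. Combine Steps 1 and 2 with $Z_\Phi\ge0$
and (\ref{eq:owen}). This yields
\begin{align*}
\ip{\E V}{o-\half}_{C^+}\ge{}&
\half\big[F(o^+,\tfrac{1+o^-}2)+F(1,\tfrac{1+o^-}2)\big]-F(\half,\half)\\
&-F(\half,\tfrac{1+o^-}2)+F(\tfrac{o^+}2,\half).
\end{align*}
Apply the same argument to $x\mapsto F(1-x)$ and the point $1-o$, with the roles of
$C^+$ and $C^-$ exchanged. Both the averaged gradient and $o-\half$ change sign, so
\begin{align*}
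\ip{\E V}{o-\half}_{C^-}\ge{}&
\half\big[F(\tfrac{o^+}2,o^-)+F(\tfrac{o^+}2,0)\big]-F(\half,\half)\\
&-F(\tfrac{o^+}2,\half)+F(\half,\tfrac{1+o^-}2).
\end{align*}
The second lines cancel when we add the two inequalities. By concavity and then
submodularity, the first square bracket is at least
\[
\half\big[F(o^+,o^-)+F(o^+,1)+F(1,o^-)+F(1,1)\big]\ge F(o)+F(1).
\]
In the same way, the second square bracket is at least $F(o)+F(0)$. Hence
\begin{equation}\label{eq:center}
F(o)+\half\big(F(0)+F(1)\big)\le2F(\half)+\ip{\E V}{o-\half}_C .
\end{equation}

\textbf{Step 4}: rounding. On $C$ we have $p-\half=2\,\E[z-\half]$. Write the
central part of $z$ as $(z^+,z^-)$. Apply (P) to $C^+$, and its reflection to $C^-$
with the random order reversed. This gives
\[
\ip{\E V}{p-\half}_C\le2\,\E\big[F(z^+,\half)+F(\half,z^-)-2F(\half)\big]
\le2\,\E F(z)-2F(\half).
\]
The last step is submodularity, because $(z^+,\half)$ and $(\half,z^-)$ are the
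join and the meet of $(z^+,z^-)$ and $\half$. Together with (\ref{eq:center}), this
proves the lemma.\qed
\end{proof}

\medskip\noindent\emph{Proof of Theorem~\ref{thm:key}.}
For $B\ge4$, add the inequalities of Lemma~\ref{lem:sweep} over the outer groups,
take expectations, and use Lemma~\ref{lem:outer}. The sum telescopes to
\[
f(o)-\E F(o)\le\kappa\,\E\big[F(0)+F(1)\big]-\kappa\big(f(0)+f(1)\big)
+\sum_{i\notin C}\E V_i\,(o_i-p_i).
\]
For $B=3$, Lemmas~\ref{lem:sweep} and~\ref{lem:three} give the same inequality
without the term $-\kappa(f(0)+f(1))$. In either case, add the expectation of
(\ref{eq:central}).\qed

\subsection{Approximation Ratio and Query Complexity}

For $B=2$ we modify Round. Treat every coordinate as outer, order the coordinates
with $p_i$ non-increasing, and compute $V$ using $z_i=\half$ for all $i$. Let
$S=\{i:p_i>\theta\}$ for a uniform $\theta\in(0,1)$. Return the point $\half$ with
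probability $2/3$, and $\half\chi_S$ otherwise. Both are feasible if $p\in K$.

\begin{lemma}\label{lem:two}
If $B=2$ and $f\ge0$, the returned pair satisfies
$f(o)\le3\,\E f(z)+\ip{V}{o-p}$ for all $o\in[0,1]^n$.
\end{lemma}
\begin{proof}
The proof of Lemma~\ref{lem:sweep} gives
\[
f(o)-f(\half)\le\half\sum_ip_ia_i-\half\sum_i(1-p_i)b_i+\ip{V}{o-p}.
\]
The set $S$ is a prefix of the order. Hence the first term on the right equals
$\E f(\half\chi_S)-f(0)$. The second, with its sign, equals
$f(\half)-\E f(1-\half\chi_S)$. Now use $f\ge0$.\qed
\end{proof}

\begin{lemma}\label{lem:norm}
For every $B\ge2$, Round makes $O(n)$ queries and $\|V\|_1\le72\Delta$.
\end{lemma}
\begin{proof}
The query count is immediate. By (P), the positive increments along the path of $x$
sum to at most $\Delta$. All its increments sum to at least $-\Delta$, so their
absolute values sum to at most $3\Delta$. The same holds for $y$, by reflection.
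Outer coordinates have $1/8\le z_i\le7/8$. They therefore contribute at most
$\sum_i(|a_i|+|b_i|)\le48\Delta$.

Consider a central group with starting point $w$, and a subset $S$ of the group.
Its cell lies in $[1/4,3/4]$. So the concave function $r\mapsto f(w+r\chi_S)$ is
defined on $[-1/4,\eta+1/4]$, which implies
$|f(w+\eta\chi_S)-f(w)|\le4\eta\Delta$. As above, the absolute increments in this
group sum to at most $12\eta\Delta$. Each of the at most two central groups thus
contributes at most $12\Delta$.\qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $\varepsilon\in(0,1)$. For OCM with $f\ge0$ there is a randomized algorithm
with expected approximation ratio $\alpha_B-\varepsilon$ if $B\ge3$, and
$1/3-\varepsilon$ if $B=2$. It makes $O(n^2/\varepsilon^2)$ value queries and runs
in time polynomial in the input size and $1/\varepsilon$.
\end{theorem}
\begin{proof}
Let $o$ be an optimal solution, and put $\alpha=1/3$ if $B=2$. We use the usual
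analysis of projected gradient ascent \cite{zink}. Projection onto $K$ does not
increase the distance to $o$, so
\[
2\gamma\ip{V^k}{o-p^k}\le\|p^k-o\|_2^2-\|p^{k+1}-o\|_2^2+\gamma^2\|V^k\|_2^2 .
\]
By Lemma~\ref{lem:norm} and the choice of $\gamma$ and $N$,
\[
\frac1N\sum_{k=1}^N\ip{V^k}{o-p^k}\le\frac n{2\gamma N}+\frac{\gamma(72\Delta)^2}2
\le\varepsilon\Delta .
\]
Apply Theorem~\ref{thm:key} or Lemma~\ref{lem:two} in iteration $k$, conditioned on
the earlier iterations, and average over $k$. We obtain
\begin{equation}\label{eq:final}
\E\max_kf(z^k)\ge\alpha(\OPT-\varepsilon\Delta).
\end{equation}
All the points $z^k$ are feasible.

It remains to choose $\Delta$. Let $t=\lfloor B/2\rfloor/B$ and
$\Delta=\frac92f(t)$. Since $t(1-t)\ge2/9$, Lemma~\ref{lem:const} shows that
$0\le f\le\Delta$. If $\Delta=0$, any constant vector is optimal. Otherwise we run
Algorithm~\ref{alg:main}. Constant vectors are feasible, so
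$\Delta\le\frac92\OPT$. Replacing $\varepsilon$ by $\varepsilon/3$ in
(\ref{eq:final}) gives the stated ratio.

There are $O(n/\varepsilon^2)$ iterations. Each makes $O(n)$ queries and one
projection. The projection is a convex quadratic program, namely an isotonic
regression.\qed
\end{proof}

Theorems~\ref{thm:hard} and~\ref{thm:main} give matching bounds for every $B\ge3$.
Finally we return to the profit function, which can take negative values. For
$B\ge4$ it is enough that the full campaign breaks even.

\begin{corollary}
Let $f$ be the profit (\ref{eq:profit}), with non-increasing trial probabilities
and a common capacity $B\ge4$, and suppose that $f(1)\ge0$. Under arbitrary order
constraints, Algorithm~\ref{alg:main} with $\Delta=2|T|$ returns a feasible
strategy with expected profit at least $\alpha_B\OPT-\varepsilon|T|$.
\end{corollary}
\begin{proof}
The cost of the full campaign is at most $|T|$, so $-|T|\le f\le|T|$. Also
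$f(0)=0$. For $B\ge4$, the derivation of (\ref{eq:final}) from
Theorem~\ref{thm:key} needs only $f(0)+f(1)\ge0$.\qed
\end{proof}

\section{Conclusions}

Under order constraints, non-negative DR-submodular maximization on the integer
lattice behaves very differently from the corresponding problem for set functions.
For every $B\ge3$ we obtained the ratio
$2\lfloor B/2\rfloor\lceil B/2\rceil/B^2-\varepsilon$, with a number of queries
independent of $B$. This is optimal in the oracle model for even $B$, and optimal
under the Unique Games Conjecture for odd $B$. For $B=2$ the threshold lies between
$1/3$ and $1/2$, and we have not determined it.

\end{document}
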